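\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{\bf How long must a prediction be?\\ Revenue guarantees from a few bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When valuations range over $[1,H]$, one predicted number lets a truthful single-item auction collect almost the whole optimal welfare as revenue. We ask how many bits a prediction needs in order to do the same for an entire market. In downward-closed single-parameter environments, we determine the exact trade-off between consistency, robustness, and prediction length. It does not depend on the number of agents: $\lceil\log_2(\frac{1-\epsilon}{\epsilon}\ln H)\rceil$ bits in total are necessary and sufficient for consistency $1-\epsilon$. Our main result is that combinatorial auctions need exponentially longer predictions. Whatever statistic is predicted, universally truthful auctions need $\Omega(\log H/\log\log H)$ bits for any constant consistency. On the other hand, $\log_2(H/\epsilon)+O(1)$ bits give consistency $1-\epsilon$ for any number of agents and items, and this length is optimal up to a constant factor whenever $\epsilon\leq 1/\ln H$.
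\end{abstract}

\section{Introduction}
A seller who knows only that a buyer values her item between $1$ and $H$ can secure a fraction $1/(1+\ln H)$ of this value as revenue, and no more~\citep{EM10}. Predictions remove this barrier. \citet{CK24} give the seller a prediction $\widehat u$ of the highest valuation in a single-item auction. They call the auction $\gamma$-{\em consistent} if it earns a $\gamma$-fraction of the highest valuation when the prediction is right, and $\rho$-{\em robust} if it always earns a $\rho$-fraction. They show that both guarantees can be had exactly when $\gamma+\rho\ln\max\{\widehat u,H\rho/\gamma\}\leq 1$.

Their seller is told very little. She receives one number, however many agents there are, and she is not even told whose valuation it is. One may suspect that this suffices only because there is a single winner. In a larger market, the role of the highest valuation is played by the optimal social welfare. To collect most of it, the seller has to find nearly the right price for many agents at once.

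This leads to the question of this paper. {\em How many bits must a prediction have, so that a truthful auction can collect a large fraction of the optimal welfare as revenue?} We let the designer choose the statistic to be predicted, and restrict only the number of values it can take. A lower bound in this model therefore applies to predictions of welfare, prices, winners, or anything else.

The answer turns out not to grow with the size of the market. The price offered to an agent may depend on the bids of the others, and so the same few bits can be decoded differently for each agent. What matters is whether preferences are single-parameter. If they are, the same bits can be reused by everybody, without any loss. In a combinatorial auction, however, the bundle that one agent takes affects which valuations of the others are relevant. We show that this obstructs reuse, at an exponential cost in the length of the prediction.

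\subsection{Our contribution}
Throughout, non-zero values belong to $[1,H]$. For every downward-closed single-parameter environment, we characterize the pairs $(\gamma,\rho)$ that are attainable with a prediction taking $K$ values (Theorem~\ref{thm:single}). In particular, the best consistency is
$$\frac{1}{1+(\ln H)/K}.$$
So, $\log_2\ln H+O(1)$ bits suffice for any fixed consistency below $1$.

For combinatorial auctions, we show that $\log_2(H/\epsilon)+O(1)$ bits give consistency $1-\epsilon$ (Theorem~\ref{thm:upper}). Our main result is a nearly matching lower bound (Theorem~\ref{thm:lower} and Corollary~\ref{cor:appl}). It holds for all universally truthful auctions, even if they have unlimited computational power and no robustness is required. The optimal numbers of bits, for large $H$, are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
consistency & single-parameter & combinatorial\\ \hline
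any fixed $\gamma\in(0,1)$ & $\log_2\ln H\pm O(1)$ & $\Omega\big(\frac{\log H}{\log\log H}\big)$ and $O(\log H)$\\
$1-1/\ln H$ & $2\log_2\ln H\pm O(1)$ & $\Theta(\log H)$\\
$1-\epsilon$, with $\epsilon\leq 1/\ln H$ & $\log_2\frac{\ln H}{\epsilon}\pm O(1)$ & $\Theta\big(\log\frac{H}{\epsilon}\big)$
\end{tabular}
\end{center}

The lower bound views a truthful auction as a number-on-the-forehead protocol, since the prices offered to an agent depend on every bid except her own. We construct a market with many layers of agents, in which the chance that an auction prices many layers correctly is exponentially small in their number.

\subsection{Related work}
Revenue guarantees with predictions were studied by \citet{XL22} and \citet{LWZ24}, who predict a valuation for each agent, and by \citet{CK24}. More recently, \citet{SSPS26} have considered predicted prices. For general environments, the closest work is that of \citet{BPS23}, who also compare revenue to optimal welfare. Building on \citet{KP98}, they raise VCG payments using one predictor per agent, which may look at the bids of the others. The auction in our Theorem~\ref{thm:upper} has this form; what we add there is that all its predictors can be decoded from one short string. We are not aware of earlier bounds on the total length of a prediction for this problem. Work on bounded communication~\citep{BNS07} and menu size~\citep{BGN17} restricts the bids or the auction, and we restrict neither.

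Extracting an agent's surplus with the help of the other bids goes back to \citet{CM88}. \citet{AFGHIS11} connected truthful auctions to hat guessing puzzles, and the modular sum in Section~\ref{sec:single} is the folklore solution of such a puzzle. Trade-offs between consistency, robustness, and advice length were introduced for online problems by \citet{ADJKR20}. Using advice to select one of several price intervals appears in online search~\citep{CHKK16}. The number-on-the-forehead model is due to \citet{CFL83}, and its analysis through cylinder intersections to \citet{BNS92}.

\section{Preliminaries}\label{sec:prelim}
Fix $H>1$. There are $n$ agents with quasi-linear utilities, in one of two kinds of environment. In a {\em single-parameter environment}, agent $i$ has value $v_i\in\{0\}\cup[1,H]$ for being served. The sets of agents that can be served together form a known downward-closed family, which contains a non-empty set. In a {\em combinatorial auction}, the agents receive disjoint bundles from a finite set of items. Agent $i$ has a monotone valuation $v_i$ over bundles, with $v_i(\emptyset)=0$ and values in $\{0\}\cup[1,H]$. For a profile $\vv$, we write $\OPT(\vv)$ for the optimal social welfare and $\OPT_{-i}(\vv)$ for the optimal welfare without agent $i$.

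A deterministic auction is {\em DSIC} if its payments are non-negative, and truthful bidding always maximizes an agent's utility and makes it non-negative. By an {\em auction} we mean a probability distribution over deterministic DSIC auctions, i.e., a universally truthful one. Its revenue is the expected total payment.

A {\em scheme with $K$ predictions} consists of auctions $\mathcal{A}_0,\dots,\mathcal{A}_{K-1}$ and a statistic $\phi$, which maps profiles to $\{0,\dots,K-1\}$. The seller receives a prediction $a$ of $\phi(\vv)$, which has $\lceil\log_2K\rceil$ bits, and runs $\mathcal{A}_a$. As usual, bids do not affect the prediction. The scheme is {\em $\gamma$-consistent} if $\mathcal{A}_{\phi(\vv)}$ has revenue at least $\gamma\cdot\OPT(\vv)$ on every profile $\vv$. It is {\em $\rho$-robust} if every $\mathcal{A}_a$ has revenue at least $\rho\cdot\OPT(\vv)$ on every profile $\vv$. A scheme may depend on the environment and on $H$.

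We need two tools. For a function $p$ on $[1,H]$, let
$$J(p)=\frac{p(H)}{H}+\int_1^H\frac{p(z)}{z^2}\ud z.$$
The first tool follows from the lemma of \citet{M81} and its variant in \citet[Lemma 2]{CK24}. The latter states that the allocation probability $x$ and the expected payment $p$ satisfy $x(H)=J(p)+x(1)-p(1)\geq J(p)$.

\begin{lemma}\label{lem:budget}
Fix the bids of all agents but one in an auction for a single-parameter environment. The expected payment $p$ of the remaining agent is non-decreasing in her bid, and $J(p)\leq 1$.
\end{lemma}

Conversely, let $p$ be non-negative, non-decreasing, and right-continuous, with $J(p)\leq 1$, and extend it by $0$ below $1$. Integration by parts shows that the measure $\mathrm{d}p(z)/z$ on $[1,H]$ has mass $J(p)$. Placing the remaining mass at $+\infty$, we get a random price $r$ with $\E[r\cdot\ind\{r\leq t\}]=p(t)$ for all $t\in[1,H]$. We call it the {\em random price of $p$}.

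The second tool is the standard fact that a random function has little correlation with cylinder intersections. We prove it in the form we need.

\begin{lemma}\label{lem:cylinder}
Let $A=\{0,\dots,\Delta-1\}^q$ with $q\geq 0$. Let $\xi(a)$, $a\in A$, be independent random variables with non-positive means and values in an interval of length $\ell$. Then
$$\E\left[\sup_{f_1,\dots,f_q}\frac{1}{|A|}\sum_{a\in A}f_1(a)\cdots f_q(a)\,\xi(a)\right]\leq \ell\sqrt{\frac{q\ln 2}{2\Delta}},$$
where $f_r$ ranges over the functions from $A$ to $[0,1]$ that do not depend on the coordinate $a_r$.
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. Otherwise, the sum is linear in each $f_r$, so the supremum is attained by $0/1$-valued functions. There are $F=2^{q|A|/\Delta}$ tuples of these. For each tuple, Hoeffding's lemma shows that the sum $S$ satisfies $\E[e^{\theta S}]\leq e^{\theta^2\ell^2|A|/8}$ for all $\theta>0$. By Jensen's inequality, the expected maximum of the $F$ sums is at most $(\ln F)/\theta+\theta\ell^2|A|/8$. For the best $\theta$, this equals $\ell\sqrt{|A|(\ln F)/2}$.
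\end{proof}

\section{An exact trade-off for single-parameter environments}\label{sec:single}
In this section, we determine what $K$ predictions can achieve in single-parameter environments. For $0\leq\rho<\gamma\leq 1$, define the non-decreasing function
$$\psi(d)=\frac{1-\gamma-\rho\ln H+\rho\min\{d,\ln(\gamma/\rho)\}}{\gamma-\rho},$$
where the last term of the numerator is $0$ if $\rho=0$. Let $d_0=0$ and $d_{s+1}=d_s+\psi(d_s)$.

\begin{theorem}\label{thm:single}
Let $0\leq\rho<\gamma\leq 1$. In every single-parameter environment, a $\gamma$-consistent and $\rho$-robust scheme with $K$ predictions exists if and only if $d_K\geq\ln H$.
\end{theorem}

For $\rho=0$, the condition reads $K\geq\frac{\gamma}{1-\gamma}\ln H$. In general, it holds for some finite $K$ exactly when $\gamma+\rho\ln H<1$. Up to its boundary, this is the condition of \citet{CK24} for the least favourable prediction, $\widehat u=H$.

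Both parts of the proof use one calculation. Let $I\subseteq[1,H]$ be a non-empty Borel set, with $\beta=\sup I$ and $\mu=\int_I\mathrm{d}z/z$. Define
$$p_I(t)=\begin{cases}\rho t,&t<\beta,\ t\notin I\\ \gamma t,&t<\beta,\ t\in I\\ \max\{\gamma\beta,\rho t\},&t\geq\beta.\end{cases}$$
The range $[1,\beta)$ contributes $\rho\ln\beta+(\gamma-\rho)\mu$ to $J(p_I)$. The rest of $J(p_I)$ equals $\gamma+\rho\ln\max\{1,\frac{H\rho}{\gamma\beta}\}$. Hence,
\begin{align}\label{eq:cost}
J(p_I)=1+(\gamma-\rho)\left(\mu-\psi\left(\ln\frac{H}{\beta}\right)\right).
\end{align}

\subsection{Proving the ``if'' part of Theorem~\ref{thm:single}}
If $\psi(0)\leq 0$, then $d_s\leq 0$ for all $s$. So, $d_K\geq\ln H$ implies that $\psi(0)>0$ and that the sequence $d_s$ is increasing. The intervals $I_s=[He^{-d_{s+1}},He^{-d_s}]\cap[1,H]$, for $0\leq s<K$, cover $[1,H]$. Let $p_s=p_{I_s}$ if $I_s$ is non-empty, and $p_s=p_{I_0}$ otherwise. Each $p_s$ is non-decreasing and right-continuous, and $J(p_s)\leq 1$ by (\ref{eq:cost}). Let $\lambda(t)$ be the index of an interval that contains $t$, with $\lambda(0)=0$. The statistic is
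$$\phi(\vv)=\sum_{i=1}^n\lambda(v_i)\bmod K.$$

Given a prediction $a$ and bids $\vv$, the auction computes $s_i=\big(a-\sum_{j\neq i}\lambda(v_j)\big)\bmod K$ for each agent $i$. It draws $\theta$ uniformly from $(0,1)$ and lets $r_i$ be the $\theta$-quantile of the random price of $p_{s_i}$. It finds a feasible set of maximum total bid, breaking ties by a fixed order. It serves the members $i$ of this set with $v_i\geq r_i$, and charges each the infimum of her winning bids.

The outcome is feasible by downward closure. For fixed $\theta$, the reserve $r_i$ does not depend on the bid of agent $i$, so the allocation is monotone and the auction is DSIC. A member $i$ of the optimal set with $v_i>0$ pays at least $r_i$ whenever $r_i\leq v_i$. Her expected payment is thus at least $p_{s_i}(v_i)\geq\rho v_i$, which gives robustness. If $a=\phi(\vv)$, then $s_i=\lambda(v_i)$ for all agents simultaneously, and her expected payment is at least $\gamma v_i$. This gives consistency.

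\subsection{Proving the ``only if'' part of Theorem~\ref{thm:single}}
Pick an agent who can be served and give all others value $0$, so that they pay nothing. Let $p_a(t)$ be her expected payment in $\mathcal{A}_a$ when her value is $t$. By consistency, the sets $\{t:p_a(t)\geq\gamma t\}$ cover $[1,H]$. Renumber the auctions so that the non-empty sets are $I_0,\dots,I_{K'-1}$, with suprema $H=\beta_0\geq\beta_1\geq\dots$, and let $\mu_s=\int_{I_s}\mathrm{d}z/z$.

Robustness and the monotonicity of payments imply $p_s\geq p_{I_s}$. By Lemma~\ref{lem:budget} and (\ref{eq:cost}), we get $\mu_s\leq\psi(\ln(H/\beta_s))$. In particular, $\psi(0)\geq 0$, so the sequence $d_s$ is non-decreasing. The interval $(\beta_s,H]$ is covered by $I_0,\dots,I_{s-1}$, and therefore $\ln(H/\beta_s)\leq\mu_0+\dots+\mu_{s-1}$. As $\psi$ is non-decreasing, induction gives $\mu_0+\dots+\mu_{s-1}\leq d_s$ for all $s\leq K'$. We conclude that $\ln H\leq\mu_0+\dots+\mu_{K'-1}\leq d_{K'}\leq d_K$. \qed

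\section{Prediction length in combinatorial auctions}\label{sec:comb}
We now state our upper and lower bounds for combinatorial auctions.

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,1)$. Every combinatorial auction has a $(1-\epsilon)$-consistent scheme with $\lceil H/\epsilon\rceil+1$ predictions, all of whose auctions are deterministic.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$, and let $m\geq 1$ and $G\geq 320/\gamma$ be integers such that
\begin{align}\label{eq:condition}
\ln H\geq\frac{33m}{\gamma}\left(\ln m+4\ln G+8G\ln\frac{1}{\gamma}\right).
\end{align}
There is a combinatorial auction with at most $2H$ agents and $O(H^4)$ items in which every $\gamma$-consistent scheme has at least $\frac12\left(\frac{\gamma G}{160}\right)^m$ predictions.
\end{theorem}

The proofs are in Sections~\ref{subsec:upper} and~\ref{subsec:lower}. We choose the parameters $m$ and $G$ in Section~\ref{subsec:appl}.

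\subsection{Proving Theorem~\ref{thm:upper}}\label{subsec:upper}
We use VCG with entry fees. Let $(T_1,\dots,T_n)$ be an optimal allocation for the bids $\vv$, and let $\tau_i\geq\OPT_{-i}(\vv)$ be a target that does not depend on the bid of agent $i$. If $\OPT(\vv)\geq\tau_i$, she receives $T_i$ and pays $\tau_i-\sum_{j\neq i}v_j(T_j)\geq 0$. Otherwise, she receives and pays nothing. Bidding truthfully gives her utility $\max\{0,\OPT(\vv)-\tau_i\}$. Any other bid gives her either $0$ or the welfare of some allocation minus $\tau_i$. So, the auction is DSIC.

Let $K=\lceil H/\epsilon\rceil+1$ and $\phi(\vv)=\lfloor\OPT(\vv)/\epsilon\rfloor\bmod K$. Given a prediction $a$, let $k_i$ be the smallest integer that is at least $\lfloor\OPT_{-i}(\vv)/\epsilon\rfloor$ and congruent to $a$ modulo $K$. Set $\tau_i=\max\{\epsilon k_i,\OPT_{-i}(\vv)\}$. Since $0\leq\OPT(\vv)-\OPT_{-i}(\vv)\leq H$, a correct prediction yields $k_i=\lfloor\OPT(\vv)/\epsilon\rfloor$. Then, every agent receives $T_i$ and has utility less than $\epsilon$. As $v_i(T_i)$ is either $0$ or at least $1$, she pays at least $(1-\epsilon)v_i(T_i)$. \qed

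\medskip
Robustness can be added by the familiar device of a random fee (cf.~\citealp{BPS23}). Let $\kappa=1/(1+\ln(2H))$ and $\tau_i=\OPT_{-i}(\vv)+f$, where $f$ has mass $\kappa$ at $0$ and density $\kappa/f$ on $[1/2,H]$. An agent with $v=v_i(T_i)\geq 1$ and VCG utility $u$ pays at least $\kappa(v-u)+\kappa(u-1/2)\geq\kappa v/2$ in expectation. Running this auction with probability $\epsilon$, and the previous one otherwise, gives consistency $1-2\epsilon$ and robustness $\epsilon\kappa/2$.

\subsection{Proving Theorem~\ref{thm:lower}}\label{subsec:lower}
We first describe the idea. The agents form layers, which contribute about equally to the optimal welfare. Each agent can be served in many variants, and her value is drawn afresh for every choice of variants in the earlier layers. She is indifferent among a random set of variants, whose size is also random. As a result, her price hardly depends on which set this is. Yet the set determines which values of the later agents are relevant. Lemma~\ref{lem:cylinder} will then show that pricing the earlier layers correctly is of little help in pricing the next one. Hence, each auction succeeds on very few profiles, and many auctions are needed.

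\paragraph{Parameters.} Let
$$R=\sum_{i=0}^{G-1}\gamma^{-2i}\qquad\mbox{and}\qquad w_g=R\gamma^{2(G-g)}\quad\mbox{for }g=0,1,\dots,G.$$
Then $\sum_{g=1}^G1/w_g=1$, $1\leq w_1<\dots<w_G=R$, and $G\leq R\leq G\gamma^{-2G}$. Let $\Delta$ be the smallest power of $2$ with $\Delta\geq 36mR^{2m}$. Let $Z$ be the set of bit strings of length $2G\log_2\Delta$, so that $|Z|=\Delta^{2G}$. We call its elements {\em variants}. Finally, let
$$M=\lceil 48R\ln|Z|\rceil\qquad\mbox{and}\qquad B=\lceil 32m/\gamma\rceil.$$
Since $R\geq 320$, we have $\ln\Delta\leq\ln(72m)+2m\ln R\leq mR$, and so $3R\leq M\leq 96mR^3+1\leq mR^4$. Together with $B\leq 33m/\gamma$ and (\ref{eq:condition}), this gives $M^B\leq H$.

\paragraph{Agents and items.} There are $B$ layers, and layer $k$ has $M^k$ agents. Thus, $n\leq 2H$. A {\em context} of layer $k$ is a function $c$ that assigns a variant to every agent of layers $1,\dots,k-1$. (Layer $1$ has a single, empty context.) An {\em option} of an agent $j$ in layer $k$ is a pair $(c,z)$ of such a context and a variant $z$ for $j$ herself. So, her options assign variants to the agents of a set $D_j$, which consists of $j$ and all agents of earlier layers.

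Each option corresponds to a bundle. Every agent has a private item, which belongs to all her options. In addition, for all agents $j<j'$, every $i\in D_j\cap D_{j'}$, and every bit position $e$, there are two items $(j,j',i,e,0)$ and $(j,j',i,e,1)$. An option of $j$ contains the one that matches the $e$-th bit of the variant it assigns to $i$. An option of $j'$ contains the one that does not match the $e$-th bit of the variant it assigns to $i$. Consequently, {\em options of different agents $j$ and $j'$ have disjoint bundles if and only if they agree on $D_j\cap D_{j'}$.} There are at most $n+n^3\log_2|Z|=O(H^4)$ items.

\paragraph{Random valuations.} All the following choices are independent. Each agent $j$ draws a uniformly random bijection $h_j:Z\rightarrow\{0,\dots,|Z|-1\}$, her {\em ranking}. For each context $c$ of her layer, she also draws three {\em marks}:
\begin{itemize}
\item a level $g_j(c)\in\{1,\dots,G\}$, which equals $g$ with probability $1/w_g$;
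\item a uniformly random number $t_j(c)\in\{1,\dots,G\}$;
\item a flag, which makes $c$ {\em special} for her with probability $1/R$.
\end{itemize}
Variant $z$ is {\em acceptable} to $j$ at $c$ if $h_j(z)<|Z|\Delta^{1-2t_j(c)}$. The variant $h_j^{-1}(0)$ is always acceptable, and every acceptable variant belongs to
$$S_j=\{z\in Z:h_j(z)<|Z|/\Delta\}.$$
The {\em worth} of option $(c,z)$ to $j$ is $3R$ if $c$ is special for her. Otherwise, it is $w_{g_j(c)}$ if $z$ is acceptable at $c$, and $0$ if not. If $j$ is in layer $k$, her value for a bundle is $M^{B-k}$ times the largest worth of an option of hers that it contains, or $0$ if it contains none. This valuation is monotone, with values in $\{0\}\cup[1,H]$. From now on, the values, prices, and utilities of individual agents of layer $k$ are measured in units of $M^{B-k}$.

We denote all the random choices by $\omega$. We call $\omega$ {\em typical} if the following holds for every layer $k$ and each of its contexts $c$: context $c$ is special for at most $2M^k/R$ agents and, for every $g$, the number of agents with level $g$ at $c$ is between $M^k/(2w_g)$ and $2M^k/w_g$.

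\begin{lemma}\label{lem:typical}
With probability at least $1-1/\Delta$, $\omega$ is typical. If it is, then $\OPT\geq BGM^B/2$.
\end{lemma}

\begin{proof}
Layer $k$ has at most $|Z|^{2M^{k-1}}$ contexts, and there are $2G+1$ inequalities for each. By the Chernoff bounds, each inequality fails with probability at most $e^{-M^k/(8R)}\leq|Z|^{-6M^{k-1}}$. The total failure probability is at most $(2G+1)\sum_{k\geq 1}|Z|^{-4M^{k-1}}\leq 1/\Delta$.

For the second claim, assign the variant $h_j^{-1}(0)$ to every agent $j$, and give each agent the option induced by this assignment. These bundles are disjoint. For typical $\omega$, the options of layer $k$ have total worth at least $\sum_gw_gM^k/(2w_g)=GM^k/2$.
\end{proof}

\paragraph{Prices.} Fix a deterministic DSIC auction. Given the valuations of the other agents, let $P_j(c,z)$ be the infimum of the payments of $j$ over all bids that win her a bundle containing option $(c,z)$. It is $+\infty$ if there is no such bid. These prices do not depend on the ranking or the marks of $j$. By truthfulness, her utility is at least the worth of any option minus its price.

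Call $j$ {\em served} if she receives positive value; otherwise she pays nothing. For each served agent, fix an option in her bundle whose worth equals her value, and say that she is served at its context. Her payment is at least the price of this option, by the definition of prices. So, by the bound on her utility, she pays exactly this price, and the option maximizes worth minus price. As the bundles are disjoint, all served agents of a layer are served at the same context.

Call $j$ {\em squeezed} if she is served at a context $c$ that is not special for her and pays more than $w_{g_j(c)-1}=\gamma^2w_{g_j(c)}$. In this case, let $y_j=w_{g_j(c)}$, and otherwise let $y_j=0$. Let $Y_k$ be the average of $y_j$ over layer $k$. For typical $\omega$, we have $Y_k\leq 2G$. High revenue will require many of the $Y_k$ to be of order $\gamma G$. The next lemma, which is the core of the proof, shows that this is very unlikely.

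\begin{lemma}\label{lem:product}
For every deterministic DSIC auction and all layers $k_1<\dots<k_m$, it holds that $\E[Y_{k_1}\cdots Y_{k_m}]\leq 10^m$.
\end{lemma}

To prove it, we first replace $y_j$ by a quantity that does not depend on the ranking of $j$. For $t=0,\dots,G$, let $\pi_{j,t}(c)$ be the $\Delta^{2t}$-th smallest of the prices $P_j(c,z)$, $z\in Z$, counted with multiplicity. With $g=g_j(c)$ and $t=t_j(c)$, define
$$\sigma_j(c)=w_g\cdot\ind\{\pi_{j,t-1}(c)\leq w_g\mbox{ and }\pi_{j,t}(c)>w_{g-1}\}.$$
Notice that $\sigma_j(c)$ does not depend on $h_j$. Context $c$ is {\em cheap} for $j$ if $\pi_{j,0}(c)\leq R$. If it is not, then $\sigma_j(c)=0$.

The role of the special contexts is to keep the auction from offering many cheap contexts to many agents. Call $j$ {\em lucky} if some context is both cheap and special for her. A lucky agent has utility at least $2R$, so she must be served at a context that is special for her. Since her whole layer is served at one context,
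\begin{align}\label{eq:lucky}
\mbox{for typical $\omega$, at most a $2/R$ fraction of each layer is lucky.}
\end{align}

\begin{lemma}\label{lem:surrogate}
Fix an agent $j$ and condition on the random choices of all other agents.
\begin{enumerate}
\item[(a)] For every context $c$, it holds that $\E[\sigma_j(c)]\leq 2$.
\item[(b)] The probability that $j$ is squeezed at some context $c$ with $\sigma_j(c)\neq y_j$ is at most $R/\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditioning fixes the prices of $j$. We write $\pi_t$ for $\pi_{j,t}(c)$.

(a) The expectation is $1/G$ times the number of pairs $(t,g)\in\{1,\dots,G\}^2$ with $\pi_{t-1}\leq w_g$ and $\pi_t>w_{g-1}$. If two such pairs had $t<t'$ and $g>g'$, we would get $\pi_t>w_{g-1}\geq w_{g'}\geq\pi_{t'-1}\geq\pi_t$. So, the pairs form a chain in the coordinatewise order, and there are at most $2G-1$ of them.

(b) Call $c$ {\em regular} if the lowest price $P_j(c,z)$ over the variants $z$ acceptable at $c$ lies in $[\pi_{t-1},\pi_t]$, where $t=t_j(c)$. Given $t$, the acceptable variants form a uniformly random subset of $Z$ of density $\Delta^{1-2t}$. Fewer than $\Delta^{2t-2}$ variants cost less than $\pi_{t-1}$, so the subset contains one of them with probability at most $1/\Delta$. At least $\Delta^{2t}$ variants cost at most $\pi_t$, so the subset misses all of them with probability at most $(1-\Delta^{1-2t})^{\Delta^{2t}}\leq e^{-\Delta}\leq 1/\Delta$. Thus, $c$ is irregular with probability at most $2/\Delta$.

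Let $N$ be the number of cheap contexts. Regularity is independent of the flags of $j$. Hence, the probability that $j$ is not lucky and some cheap context is irregular is at most
$$\left(1-\frac1R\right)^N\cdot\frac{2N}{\Delta}\leq\frac{2Ne^{-N/R}}{\Delta}\leq\frac{R}{\Delta}.$$
Suppose that this event does not occur, and that $j$ is squeezed at $c$, with level $g$ and payment $p$. She is not lucky, because $c$ is not special for her. Since $p\leq w_g\leq R$, context $c$ is cheap, and so it is regular. All variants acceptable at $c$ have the same worth, so $p$ is the lowest price among them. It follows that $\pi_{t-1}\leq p\leq w_g$ and $\pi_t\geq p>w_{g-1}$, i.e., $\sigma_j(c)=w_g=y_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Choose agents $j_1,\dots,j_m$ uniformly from layers $k_1,\dots,k_m$, independently of each other and of $\omega$. Then $\E[Y_{k_1}\cdots Y_{k_m}]=\E[y_{j_1}\cdots y_{j_m}]$. For $s=1,\dots,m$, let $C_s$ be the set of contexts $c$ of layer $k_s$ with $c(j_r)\in S_{j_r}$ for all $r<s$, and let
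$$X_s=\max_{c\in C_s}\sigma_{j_s}(c)\in[0,R].$$
Neither $C_s$ nor $\sigma_{j_s}$ depends on the ranking of $j_s$. Hence, {\em $X_s$ does not depend on $h_{j_s}$}.

If all $m$ agents are squeezed, the option of each $j_r$ assigns to her a variant from $S_{j_r}$. Since the options agree, each $j_s$ is then served at a context from $C_s$. By Lemma~\ref{lem:surrogate}(b),
\begin{align}\label{eq:yX}
\E[y_{j_1}\cdots y_{j_m}]\leq\E[X_1\cdots X_m]+R^m\cdot\frac{mR}{\Delta}\leq\E[X_1\cdots X_m]+1.
\end{align}
We will show that, for $s=1,\dots,m$,
\begin{align}\label{eq:step}
\E[X_1\cdots X_s]\leq 8\,\E[X_1\cdots X_{s-1}]+1,
\end{align}
where the empty product is $1$. This gives $\E[X_1\cdots X_m]\leq 9^m$, and the lemma follows from (\ref{eq:yX}).

Fix $s$ and the agents $j_1,\dots,j_s$. Let $\Lambda$ be the indicator that $C_s$ contains a context that is cheap and special for $j_s$, and let $\xi=X_s-4R\Lambda\in[-4R,R]$. For $a\in A=\{0,\dots,\Delta-1\}^{s-1}$, let $\omega^a$ be obtained from $\omega$ by replacing $h_{j_r}$ with $(h_{j_r}+a_r|Z|/\Delta)\bmod|Z|$ for every $r<s$. Write $X_r(a)$, $C_s(a)$, $\Lambda(a)$, and $\xi(a)$ for the corresponding objects evaluated at $\omega^a$. Every $\omega^a$ has the same distribution as $\omega$, so
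\begin{align}\label{eq:average}
\E[X_1\cdots X_{s-1}\,\xi]=\E\left[\frac{1}{|A|}\sum_{a\in A}X_1(a)\cdots X_{s-1}(a)\,\xi(a)\right].
\end{align}

Now, condition on all of $\omega$ except the marks of $j_s$. For every $a$, this fixes the set $C_s(a)$ and the prices of $j_s$ at $\omega^a$. Thus, $\xi(a)$ is a function of her marks at the contexts in $C_s(a)$. The $\Delta$ shifts of $h_{j_r}$ produce pairwise disjoint sets $S_{j_r}$, and so the sets $C_s(a)$ are pairwise disjoint. Therefore, the variables $\xi(a)$ are conditionally independent.

Their conditional means are non-positive. Indeed, suppose that $N$ contexts of $C_s(a)$ are cheap for $j_s$ at $\omega^a$. By Lemma~\ref{lem:surrogate}(a), the mean of $X_s(a)$ is at most $\min\{R,2N\}$. The mean of $4R\Lambda(a)$ is at least $4R(1-e^{-N/R})\geq 2\min\{R,N\}$.

For $r<s$, the function $a\mapsto X_r(a)/R$ may depend on the marks of $j_s$ in an arbitrary way. But for every value of these marks, it takes values in $[0,1]$ and does not depend on $a_r$. So, it is covered by the supremum in Lemma~\ref{lem:cylinder}. Applying that lemma with $\ell=5R$ to (\ref{eq:average}), we obtain
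$$\E[X_1\cdots X_{s-1}\,\xi]\leq R^{s-1}\cdot 5R\sqrt{\frac{(s-1)\ln 2}{2\Delta}}\leq 3R^m\sqrt{\frac{m}{\Delta}}\leq\frac12.$$
Since $\Lambda=1$ implies that $j_s$ is lucky, this yields
$$\E[X_1\cdots X_s]\leq 4R\cdot\E[X_1\cdots X_{s-1}\cdot\ind\{j_s\mbox{ is lucky}\}]+\frac12.$$
Finally, we average over the choice of the agents. The product $X_1\cdots X_{s-1}$ does not depend on which agent is chosen as $j_s$. By (\ref{eq:lucky}) and Lemma~\ref{lem:typical}, the right-hand side averages to at most $8\,\E[X_1\cdots X_{s-1}]+4R^m/\Delta+1/2$. This proves (\ref{eq:step}).
\end{proof}

\paragraph{Counting the predictions.} For a deterministic DSIC auction, let $\Phi$ be the sum of $Y_{k_1}\cdots Y_{k_m}$ over all ordered $m$-tuples of distinct layers. Lemma~\ref{lem:product} gives $\E[\Phi]\leq(10B)^m$. The same bound holds for any auction, when the expectation is also taken over its coins.

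Consider a $\gamma$-consistent scheme with $K$ predictions. Fix a typical $\omega$ with profile $\vv$, and run $\mathcal{A}_{\phi(\vv)}$. Let $Y=\sum_kY_k$. For every outcome of the coins, the agents served at contexts special for them have total value at most $6BM^B$, and the squeezed agents have total value $YM^B$. Every other agent pays at most $\gamma^2$ times her value. Taking expectations over the coins only, consistency gives
$$\gamma\cdot\OPT(\vv)\leq\gamma^2\cdot\OPT(\vv)+(1-\gamma^2)\,(6B+\E[Y])\,M^B.$$
By Lemma~\ref{lem:typical} and since $\gamma G\geq 48$,
$$\E[Y]\geq\frac{\gamma}{1+\gamma}\cdot\frac{BG}{2}-6B\geq\frac{\gamma BG}{8}.$$
Every $Y_k$ is at most $2G$. Summing over $k_m,\dots,k_1$ in turn, we get $\Phi\geq\max\{0,Y-2Gm\}^m$. As $2Gm\leq\gamma BG/16$, Jensen's inequality shows that the expectation of $\Phi$ over the coins of $\mathcal{A}_{\phi(\vv)}$ is at least $(\gamma BG/16)^m$.

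Now, add up the expectations of the non-negative quantity $\Phi$ for the $K$ auctions, over both $\omega$ and the coins. Since $\omega$ is typical with probability at least $1/2$,
$$\frac12\left(\frac{\gamma BG}{16}\right)^m\leq K\cdot(10B)^m.$$
Theorem~\ref{thm:lower} follows. \qed

\subsection{Applications of Theorem~\ref{thm:lower}}\label{subsec:appl}
Let $b(\gamma,H)$ be the smallest integer $b$ such that every combinatorial auction has a $\gamma$-consistent scheme with at most $2^b$ predictions.

\begin{corollary}\label{cor:appl}
There is an absolute constant $c_0>0$ such that, for all sufficiently large $H$:
\begin{enumerate}
\item[(a)] for every $\gamma\in(0,1)$,
$$c_0\,\gamma^2\,\frac{\ln H}{\ln\ln H}-2\ \leq\ b(\gamma,H)\ \leq\ \log_2\frac{H}{1-\gamma}+2;$$
\item[(b)] for every $\epsilon\in(0,1/\ln H]$,
$$c_0\log_2\frac{H}{\epsilon}\ \leq\ b(1-\epsilon,H)\ \leq\ \log_2\frac{H}{\epsilon}+2.$$
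\end{enumerate}
\end{corollary}

\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:upper}.

For (a), let $G=\lceil 320/\gamma\rceil$ and $m=\lfloor c_0\gamma^2\ln H/\ln\ln H\rfloor$. There is nothing to prove if $m=0$. Otherwise, both $m$ and $1/\gamma$ are at most $\ln H$, and the parenthesis in (\ref{eq:condition}) is $O(\gamma^{-1}\ln\ln H)$. So, (\ref{eq:condition}) holds if $c_0$ is small enough, and at least $2^{m-1}$ predictions are needed.

For (b), let $\gamma=1-\epsilon$, $K=2^{b(\gamma,H)}$, $G=\lceil 1/\epsilon\rceil$, and $m=\lfloor\ln H/(204\ln G)\rfloor\leq G$. For large $H$, we have $G\geq 320/\gamma$, $33/\gamma\leq 34$, $8G\ln(1/\gamma)\leq 16\leq\ln G$, and $\gamma G/160\geq 2\sqrt{G}$. If $m\geq 1$, then (\ref{eq:condition}) holds, and Theorem~\ref{thm:lower} gives $K\geq G^{m/2}$. This is also true if $m=0$. Hence,
$$\ln K\geq\frac{\ln H}{408}-\frac{\ln G}{2}.$$
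In addition, Theorem~\ref{thm:single} for one agent and one item gives $K\geq\frac{1-\epsilon}{\epsilon}\ln H\geq G$. Together, the two inequalities imply $\ln K\geq\max\{(\ln H)/612,\ \ln(1/\epsilon)\}$.
\end{proof}

For example, $2\log_2\ln H+O(1)$ bits give consistency $1-1/\ln H$ in every single-parameter environment. By part (a), the consistency that they guarantee in combinatorial auctions is only $O(\ln\ln H/\sqrt{\ln H})$.

\section{Conclusion}
One short prediction lets a truthful auction collect nearly all the welfare of a market of any size. Its length is doubly logarithmic in the range of the valuations in single-parameter environments, and essentially logarithmic in combinatorial auctions. Our upper bounds measure information only: the statistics they use are sensitive to small changes in the valuations, and we do not claim that they are easy to learn. The lower bound applies to every statistic.

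Three questions remain. For constant consistency, our bounds differ by a factor of $O(\log\log H)$. Our hard instances use complementarities, and we do not know the answer for submodular or subadditive valuations. Finally, Theorem~\ref{thm:single} holds, with the same proof, for auctions that are only truthful in expectation, but the proof of Theorem~\ref{thm:lower} does not cover them. Such auctions can sell a lottery over contexts, whose value is much easier to guess than the value at any one context. It would be interesting to know whether lotteries can always make up for a short prediction.

\end{document}
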